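\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bias}{Bias}

\title[Boundary bias for functional covariates]{Boundary Bias under Exponentially Small Ball Probabilities: Limits of Scalar Local Linear Smoothing of Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
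Chaouch and Bouchentouf estimate extreme conditional Value-at-Risk (VaR) and Expected Shortfall (ES) from a curve by a local linear fit on one scalar regressor, in order to reduce boundary bias. We study what such a fit can achieve when neighborhoods are balls of radius $h$ in a Hilbert space. Bias is measured at a given curve, in the worst case over linear regression operators of unit norm. For every covariate law, at almost every curve whose small ball probability is at most $\exp(-ch^{-a})$ for some $a,c>0$, all fits of bounded leverage retain a bias of order $h$ along a sequence of bandwidths. They do so at all small bandwidths if the logarithm of that probability is regularly varying. The power $h^{-a}$ cannot be replaced by any function that grows more slowly than all powers. For Gaussian curves with eigenvalues asymptotically proportional to $j^{-1-2/a}$ and the Epanechnikov kernel, the least bias at leverage $L$ is of order $\min(h,L^{-2/a})$. For Brownian curves, a fixed linear regressor leaves the Nadaraya--Watson bias $h/\sqrt3$ asymptotically unchanged. In this Gaussian setting, with independent data and Pareto-type innovations, one regressor computed from the neighbors of the target curve attains the pointwise minimax rate $(\log n)^{-b/a}$ for extreme VaR and ES, for every smoothness $1<b\le2$.
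\end{abstract}

\maketitle

\section{Introduction}

In a location--scale model, an error in the estimated volatility passes directly into the relative error of an extreme quantile. Chaouch and Bouchentouf \cite{CB} condition on an intraday return curve $x$ and estimate the mean and the variance by kernel-weighted regression on a single scalar $\rho(X_t,x)$, the \emph{locating function}. They prefer this to the Nadaraya--Watson estimator on two grounds: boundary effects occur throughout a function space, and a linear term corrects them to first order. Their theorems bound the bias by $O(h)$ for Lipschitz operators. We ask whether smoother operators give a smaller bias.

In $\mathbb R^d$ the answer is classical. Local linear regression has bias $O(h^2)$ even at the boundary, and its variance rises there by only a bounded factor \cite{RW}. That most points lie near the boundary in high dimension is a familiar heuristic \cite[Section~2.5]{HTF}.

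For functional covariates there are two lines of work on upper bounds. The scalar fit was introduced in \cite{BFV}; see \cite{MT} for a recent treatment of dependent data. Fits on a growing or regularized family of linear functionals are studied in \cite{BG,BEM,FN}. The bias expansion of the kernel estimator in \cite{FMV} has a term proportional to $h$, but its coefficient may vanish. The minimax lower bounds of \cite{Mas,Meister} concern rough operators. They do not say whether a given smoother can exploit additional smoothness. In finite dimension, measures whose balls are balanced about their centers have been studied in geometric measure theory \cite{MP}. We know of no earlier lower bound on the first-order bias for general infinite-dimensional laws.

The paper makes three contributions. First, it proves that boundary effects do occur almost everywhere, for any law on a Hilbert space with exponentially small balls. No locating function of bounded leverage reduces the bias to $o(h)$ (Theorem~\ref{T1}). Here the leverage is the number of standard deviations over which the fitted line is extrapolated. The condition on small balls is sharp (Theorem~\ref{T2}). Second, for Gaussian curves with polynomially decaying eigenvalues and the Epanechnikov kernel, it finds the order of the least bias at every leverage, and the exact constant at low leverage (Theorem~\ref{T3}). Neither a fixed linear form nor the distance itself removes the first-order bias. Third, in the same Gaussian setting, it shows that one scalar is enough if its direction depends on $x$ (Theorem~\ref{T4}). For Brownian curves and operators with Lipschitz gradients, the relative error of extreme VaR and ES then falls from $(\log n)^{-1/2}$ to $(\log n)^{-1}$, which no estimator can improve.

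The proof of Theorem~\ref{T1} treats a local average with small bias as a noisy measurement of its center. Fano's inequality then shows that there are few such centers. The sampling step is Maurey's empirical method \cite{Pisier}, and the counting uses local entropy in the manner of Le Cam \cite{LeCam}. The Gaussian calculations use exponential tilting, as in \cite{DMZ,Dereich}. Logarithmic asymptotics for Gaussian balls with a random center are due to Dereich \cite{Dereich}; we rederive the case that we need.

\subsection*{Layout of the paper}
Sections~\ref{S2} and~\ref{S3} describe the model and the estimators. Section~\ref{S4} states the results and Section~\ref{S5} concludes. All proofs are in the appendices.

\subsection*{Notation}
$\mathcal H$ is a separable real Hilbert space and $B(x,h)$ is a closed ball in it. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We write $\KL$ for relative entropy and $I$ for mutual information.

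\section{Functional location--scale model}\label{S2}

Let $Y_t=m(X_t)+\sigma(X_t)\varepsilon_t$ for $t=1,\dots,n$, and put $U=\sigma^2$. The covariate has law $\nu$ on $\mathcal H$, and
\[
\psi_x(h)=-\log\nu(B(x,h)).
\]
``Almost every $x$'' refers to $\nu$. In particular $x$ always belongs to the support of $\nu$.

\begin{assumption}[Sampling]\label{A1}
The pairs $(X_t,\varepsilon_t)$ are i.i.d.\ with independent components. The innovations have mean zero and variance one, and $\E|\varepsilon|^{2p}<\infty$ for some $p\in(1,2]$. For some $c_\varepsilon,\delta_0>0$ and $\gamma\in(0,1/2)$,
\[
\mathbb P(\varepsilon>y)=c_\varepsilon y^{-1/\gamma}\{1+O(y^{-\delta_0})\},\qquad y\to\infty .
\]
\end{assumption}

With $q_\tau$ the $\tau$-quantile of $\varepsilon$, the risk measures are
\[
\mathrm{VaR}_\tau(x)=m(x)+\sigma(x)q_\tau,\qquad
\mathrm{ES}_\tau(x)=m(x)+\frac{\sigma(x)}{1-\tau}\int_\tau^1q_u\,du .
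\]
We take $\tau=\tau_n=1-n^{-d}$ for a fixed $d>0$. For $1<b\le2$, let $\mathcal M_b$ be the set of pairs $(m,U)$ with $U\ge1$ such that both $f=m$ and $f=U$ are Fr\'echet differentiable and satisfy
\[
|f|\le3,\qquad \|\nabla f\|\le3,\qquad \|\nabla f(z)-\nabla f(z')\|\le3\|z-z'\|^{b-1}.
\]

\section{Estimation}\label{S3}

\subsection{The scalar local linear fit}
Put $K_t=K(\|X_t-x\|/h)$ and $N=\sum_tK_t$. Hats on $\E$, $\Var$, $\Cov$ and $\sd$ denote moments under the weights $K_t/N$. The estimator of \cite{BFV,CB} is the intercept in the weighted regression of $Y_t$ on $\rho_t=\rho(X_t,x)$:
\begin{equation}\label{fit}
m_n(x)=\hE[wY],\qquad
w_t=1-\frac{\hE\rho}{\widehat{\Var}\,\rho}\,(\rho_t-\hE\rho).
\end{equation}
Its \emph{leverage} is $\widehat L=|\hE\rho|/\widehat{\sd}\,\rho$. Thus $\hE w=1$ and $\hE w^2=1+\widehat L^2$. If $\rho$ has zero variance we set $w=1$ and $\widehat L=0$, which gives the Nadaraya--Watson estimator.

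For the population version, let $Z$ have the law $P(dz)\propto K(\|z-x\|/h)\,\nu(dz)$. Write $\mu=\E Z-x$, and let $\Sigma$ be the covariance operator of $Z$. Define the weight $w_\rho$ and the population leverage as above, with moments under $P$. The largest population bias over the operators $m=\ip e\cdot$ with $\|e\|\le1$ is
\[
\Bias(\rho)=\|\E[w_\rho(Z)(Z-x)]\| .
\]
Every $w\in L^2(P)$ with $\E w=1$ equals $w_\rho$ for $\rho=\E w^2-w$. Hence the least bias of any locating function with leverage at most $L$ is
\[
\Delta_L(x,h)=\min\big\{\|\E[w(Z)(Z-x)]\|:\ \E w=1,\ \Var w\le L^2\big\}.
\]
The same quantity bounds from below the bias of any fit on several regressors whose weights have mean one and variance at most $L^2$.

\subsection{A direction computed from the neighbors}\label{S32}
Let $\widehat\mu=\hE X-x$ and let $\widehat\Sigma$ be the weighted sample covariance operator. Let $\widehat\Pi$ project on the eigenvectors of $\widehat\Sigma$ whose eigenvalues exceed $s_n=\exp(-\sqrt{\log n})$. Set
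\begin{equation}\label{dir}
\rho(z,x)=\ip{\widehat\theta}{z-x},\qquad \widehat\theta=\widehat\Sigma^{-1}\widehat\Pi\widehat\mu,
\end{equation}
with the inverse taken on the range of $\widehat\Pi$. Then $\hE\rho=\widehat{\Var}\,\rho$, so $w_t=1-\ip{\widehat\theta}{X_t-x-\widehat\mu}$. The fit coincides with local principal component regression, a regularized estimator of the kind considered in \cite{BEM}. With these weights put $U_n(x)=\hE[wY^2]-m_n(x)^2$.

For the tail, let $Y_{(1)}\ge\dots\ge Y_{(N_0)}$ be the responses with $X_t\in B(x,h)$. Let $\widehat s$ be their sample standard deviation and $k_n=\lfloor\sqrt{N_0}\rfloor$. The Hill and Weissman estimators are
\[
\widehat\gamma=\frac1{k_n}\sum_{i\le k_n}\log\frac{Y_{(i)}}{Y_{(k_n+1)}},\qquad
\widehat q=\frac{Y_{(k_n+1)}}{\widehat s}\Big(\frac{k_n}{N_0(1-\tau_n)}\Big)^{\widehat\gamma}.
\]
We set $\widehat{\mathrm{VaR}}=m_n+\sqrt{U_n}\,\widehat q$ and $\widehat{\mathrm{ES}}=m_n+\sqrt{U_n}\,\widehat q/(1-\widehat\gamma)$, with arbitrary values when a formula is undefined.

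\section{Main results}\label{S4}

\begin{assumption}[Kernel]\label{A2}
$K:[0,\infty)\to[0,1]$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{A3}
$h=h_n\to0$, and $n\E K_1\ge n^\eta$ for some $\eta>0$ and all large $n$.
\end{assumption}

\begin{assumption}[Gaussian curves]\label{A4}
$K(u)=(1-u^2)_+$. The law $\nu$ is centered Gaussian, and its covariance operator $\Gamma$ is injective with decreasing eigenvalues $\lambda_j\sim\lambda j^{-1-2/a}$, for some $a,\lambda>0$.
\end{assumption}

\subsection*{Discussion of the assumptions}
Brownian motion in $L^2[0,1]$ satisfies Assumption~\ref{A4} with $a=2$. Population statements involve only $\nu$, so they apply to any stationary sequence with this marginal.

Assumptions 5(i) and 7(iii) of \cite{CB}, read with moments under $P$, say that $|\rho(z,x)|\asymp\|z-x\|$ and $h\E\rho=o(\E\rho^2)$. Together they force the leverage to tend to zero, so bounded leverage is a weaker requirement. We do not impose those two conditions. In dimension two or more they are incompatible with continuity of $\rho$: the first makes $\rho(\cdot,x)$ keep one sign, and then $h|\E\rho|\ge c\E\rho^2$.

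Our lower bounds concern infinite-dimensional neighborhoods. They do not apply to a semi-metric built from a fixed number of scores, such as the one used in the empirical part of \cite{CB}.

\subsection{A lower bound for arbitrary covariate laws}

\begin{thm}\label{T1}
For every $a>0$ and $L\ge0$ there is $c(a,L)>0$ with the following property. Let $\nu$ be any Borel probability measure on $\mathcal H$ and let Assumption~\ref{A2} hold. Then, for almost every $x$:
\begin{itemize}
\item[(i)] if $\limsup_{h\to0}h^a\psi_x(h)>0$, then $\limsup_{h\to0}\Delta_L(x,h)/h\ge c(a,L)$;
\item[(ii)] if $\psi_x(uh)/\psi_x(h)\to u^{-a}$ as $h\to0$ for every $u>0$, then $\liminf_{h\to0}\Delta_L(x,h)/h\ge c(a,L)$.
\end{itemize}
\end{thm}

\begin{rem}
By Lemma~\ref{L1}, the bound $\Delta_L\ge ch$ means that for some unit vector $e$ the mean of $\ip e{Z-x}$ exceeds $ch$ by at least $L$ standard deviations. For large $L$, nearly all the local mass therefore lies beyond a hyperplane at distance $ch$ from $x$. In this sense $x$ is a boundary point.

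Part (i) covers stochastic volatility curves $\int_0^\cdot v\,dW$ in $L^2[0,1]$, where $v$ is independent of $W$ and $v\ge v_0>0$. Such a curve has the law of $v_0W$ plus an independent process. Anderson's inequality then gives $\psi_x(h)\ge ch^{-2}$ for small $h$.
\end{rem}

\begin{cor}\label{C1}
Let Assumptions~\ref{A1}--\ref{A3} hold and fix $L$. For almost every $x$ satisfying the hypothesis of Theorem~\ref{T1}(ii), there are $c>0$ and nonrandom unit vectors $e_n$ with the following property. Let $\rho$ be any locating function, possibly depending on $x,n,X_1,\dots,X_n$, such that $\mathbb P(\widehat L\le L)\to1$. Then, with probability tending to one:
\begin{itemize}
\item[(i)] for $m=\ip{e_n}\cdot$, the bias of $m_n(x)$ given the covariates is at least $ch$;
\item[(ii)] for $m=0$ and $U(z)=2-\sin\ip{e_n}{z-x}$, one has $\hE[wY^2]^{1/2}\le(1-ch)\sigma(x)$.
\end{itemize}
\end{cor}

\begin{rem}
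The pair in (ii) is infinitely differentiable and lies in every $\mathcal M_b$. The plug-in VaR and ES are too small by a fraction of order $h$, even when the mean and the innovation law are known.

The unfavorable operator depends on $x$, as is usual for pointwise risk. We make no claim about the bias of one operator averaged over $x$. Dependence on $h$ can be removed at an arbitrarily small cost. Given locating functions of bounded population leverage and any positive $\epsilon(h)\to0$, the uniform boundedness principle yields a single linear $m$ whose population bias at $x$ is not $O(h\epsilon(h))$.
\end{rem}

The next result shows that the decay required in Theorem~\ref{T1} cannot be weakened.

\begin{thm}\label{T2}
Let $g>0$ satisfy $g(h)=O(h^{-a})$ as $h\to0$ for every $a>0$, and let $K(u)=(1-u^2)_+$. There is a Gaussian law such that, for almost every $x$, $\psi_x(h)\ge g(h)$ for all small $h$ and $\Delta_0(x,h)=o(h)$.
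\end{thm}

\subsection{Bias and leverage for Gaussian curves}

\begin{thm}\label{T3}
Let Assumption~\ref{A4} hold. For almost every $x$, as $h\to0$:
\begin{itemize}
\item[(i)] $\Delta_L(x,h)\asymp\min(h,L^{-2/a})$, uniformly in $L\ge0$;
\item[(ii)] for all locating functions whose population leverage is $o(h^{-a/2})$,
\begin{equation}\label{const}
\frac{\Bias(\rho)}h\longrightarrow\sqrt{\frac a{2a+2}}\,;
\end{equation}
\item[(iii)] for $\rho(z,x)=\|z-x\|$, one has $\liminf\Bias(\rho)/h>0$.
\end{itemize}
If $\rho(z,x)=\ip{\theta_h}{z-x}$ with $\theta_h\ne0$ not depending on $x$, then the population leverage is bounded in $\nu$-probability and \eqref{const} holds in $\nu$-probability.
\end{thm}

\begin{rem}
For Brownian motion the limit in \eqref{const} is $1/\sqrt3$, and Lemma~\ref{L4} gives $\psi_x(h)\sim9/(32h^2)$. The expected number of curves in the ball is at least one only if $\psi_x(h)\le\log n$. At such bandwidths the bias in (ii) is at least $(1+o(1))\sqrt{3/(32\log n)}$.
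\end{rem}

\subsection{The best rate for extreme conditional VaR and ES}

\begin{thm}\label{T4}
Let Assumptions~\ref{A1} and~\ref{A4} hold and let $1<b\le2$. For almost every $x$:
\begin{itemize}
\item[(i)] Under Assumption~\ref{A3}, the estimators of Section~\ref{S32} satisfy, uniformly over $\mathcal M_b$,
\[
|m_n(x)-m(x)|+|U_n(x)-U(x)|
+\Big|\frac{\widehat{\mathrm{VaR}}}{\mathrm{VaR}_{\tau_n}(x)}-1\Big|
+\Big|\frac{\widehat{\mathrm{ES}}}{\mathrm{ES}_{\tau_n}(x)}-1\Big|=O_{\mathbb P}(h^b).
\]
Assumption~\ref{A3} holds for $h=C(\log n)^{-1/a}$ when $C$ is large.
\item[(ii)] There is $c>0$ such that any estimator of any one of these four quantities has, for some pair in $\mathcal M_b$, error at least $c(\log n)^{-b/a}$ with probability at least $1/2-o(1)$. Errors are measured as in (i).
\end{itemize}
\end{thm}

\section{Conclusion}\label{S5}

When small ball probabilities in a Hilbert space decay exponentially, almost every curve behaves as a boundary point, at least along a sequence of radii. Extrapolation over a bounded number of standard deviations cannot remove the resulting bias. For the Gaussian curves of Assumption~\ref{A4}, it can be removed exactly when the leverage is of larger order than $h^{-a/2}$, and one well-chosen scalar regressor then suffices. We have not determined the best constant $c(a,L)$, or whether Theorem~\ref{T1} extends to the supremum norm.

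\section*{Appendix A: Preliminary results}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\begin{lem}\label{L1}
The minimum defining $\Delta_L$ is attained, and
\[
\Delta_L(x,h)=\max_{\|e\|\le1}\big\{\ip e\mu-L\|\Sigma^{1/2}e\|\big\}.
\]
\end{lem}

\begin{proof}
The vectors $\E[w(Z)(Z-x)]$ with admissible $w$ form a weakly compact convex set. By the Cauchy--Schwarz inequality and its equality case, the minimum of $\ip e\cdot$ on this set is $\ip e\mu-L\|\Sigma^{1/2}e\|$. The distance from the origin to a closed convex set is the largest of these minima over $\|e\|\le1$.
\end{proof}

For $\beta>0$ define
\[
\mathcal Z_x(\beta)=\int e^{-\beta\|z-x\|^2/2}\nu(dz),\qquad
Q_{x,\beta}(dz)=\mathcal Z_x(\beta)^{-1}e^{-\beta\|z-x\|^2/2}\nu(dz).
\]
Fix $\Lambda\ge1$ and an integer $k\ge1$, and put $\delta=2^{-k}$. Let $G(\beta,h,F)$ be the set of $x$ such that $\psi_x(h)\le F$ and some signed measure $\zeta_x$ on $B(x,h)$ has total mass one, has total variation $\Lambda_x\le\Lambda$, and satisfies
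\[
\Big\|\int(z-x)\,\zeta_x(dz)\Big\|\le\delta h,\qquad
\KL(\pi_x\,\|\,Q_{x,\beta})\le\delta^2F,\quad\text{where }\pi_x=|\zeta_x|/\Lambda_x .
\]

\begin{lem}\label{L2}
If $F\ge\max(\beta h^2,\delta^{-2})$, then $G=G(\beta,h,F)$ is covered by at most $\exp(C_0\Lambda^2kF)$ balls of radius $4\delta h$. Here $C_0$ is an absolute constant.
\end{lem}

\begin{proof}
Choose one $\zeta_x$ for each $x\in G$, and let $z_x$ be the mean of $\pi_x$. Give $G$ the metric
\[
\mathsf d(x,y)=\max(\|x-y\|,\|z_x-z_y\|).
\]
Balls of radius $h$ centered in $G$ have mass at least $e^{-F}$, so at most $e^F$ of them are disjoint. Since $\|z_x-x\|\le h$, at most $e^F$ $\mathsf d$-balls of radius $4h$ cover $G$.

Let $4\delta h\le r\le2h$ and $y\in G$. Let $\mathcal A\subset G$ be a finite set within $\mathsf d$-distance $2r$ of $y$, with pairwise $\mathsf d$-distances greater than $r$. We claim that
\begin{equation}\label{local}
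\log|\mathcal A|\le C\Lambda^2F
\end{equation}
for an absolute constant $C$. It follows that each $\mathsf d$-ball of radius $2r$ is covered by $e^{C\Lambda^2F}$ $\mathsf d$-balls of radius $r$. Applying this to the $k$ radii $r=2h,h,\dots,4\delta h$ proves the lemma.

\emph{Step 1: a sample from $\pi_x$ identifies $x$.}
Let $V$ be uniform on $\mathcal A$. Given $V=x$, draw $q=\lceil832\Lambda^2h^2/r^2\rceil$ independent pairs $(Z_i,\varsigma_i)$. Here $Z_i\sim\pi_x$, and $\varsigma_i=\pm1$ has conditional mean $(\Lambda_x/\Lambda)(d\zeta_x/d|\zeta_x|)(Z_i)$. The averages
\[
\widetilde z=\frac1q\sum_iZ_i,\qquad \widetilde x=y+\frac\Lambda q\sum_i\varsigma_i(Z_i-y)
\]
have conditional means $z_x$ and $\int z\,\zeta_x(dz)$. As $\|Z_i-x\|\le h$ and $\|Z_i-y\|\le5h$, their conditional variances sum to at most $26\Lambda^2h^2/q\le r^2/32$. With probability at least $1/2$, both averages are within $r/4$ of their means. Since $\delta h\le r/4$, we then have $\|\widetilde x-x\|\le r/2$ and $\|\widetilde z-z_x\|\le r/2$. No other point of $\mathcal A$ satisfies both inequalities. Fano's inequality and conditional independence give
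\begin{equation}\label{fano}
\tfrac12\log|\mathcal A|-\log2\le q\,I(V;Z_1,\varsigma_1)\le q\{\log2+I(V;Z_1)\}.
\end{equation}

\emph{Step 2: each draw carries little information.}
With $\Phi(x)=\beta\|x\|^2/2+\log\mathcal Z_x(\beta)$,
\[
\log\frac{dQ_{x,\beta}}{dQ_{x',\beta}}(z)=\beta\ip z{x-x'}-\Phi(x)+\Phi(x').
\]
For every fixed law $Q$ one has $I(V;Z_1)\le\E\KL(\pi_V\|Q)$. Average this over $Q=Q_{V',\beta}$, where $V'$ is an independent copy of $V$. The terms in $\Phi$ cancel and $\E(V-V')=0$, so
\[
I(V;Z_1)\le\E\KL(\pi_V\|Q_{V,\beta})+\beta\,\E\ip{z_V-z_y}{V-V'}\le\delta^2F+8\beta r^2 .
\]
Now $\log2\le\delta^2F$, $\delta\le r/(4h)$ and $\beta\le F/h^2$. The right side of \eqref{fano} is therefore at most $9qFr^2/h^2\le C\Lambda^2F$. This proves \eqref{local}.
\end{proof}

\begin{lem}\label{L3}
Put $M=C_0\Lambda^2k+5$. For almost every $x$ there is $F_0(x)$ such that, for all integers $F\ge F_0(x)$ and $\beta\ge1$ and all $h\in[e^{-F},1/2]$ with $4\beta h^2\le F$,
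\[
x\in G(\beta,h,F)\quad\Longrightarrow\quad\psi_x(16\delta h)\le MF .
\]
\end{lem}

\begin{proof}
Let $F\ge\delta^{-2}$ be an integer. Let $h'\in[e^{-F},1]$ be a power of two and $\beta\le F/h'^2$ a positive integer. Consider the points $x\in G(\beta,h',F)$ with $\psi_x(8\delta h')>MF$. Any ball from Lemma~\ref{L2} that contains such a point has mass less than $e^{-MF}$. These points therefore lie in a Borel set of mass at most $e^{-5F}$.

For each $F$ there are at most $(1+2F)Fe^{2F}$ pairs $(h',\beta)$. By the Borel--Cantelli lemma, almost every $x$ avoids all the corresponding sets once $F$ is large. For general $h$, take the power of two $h'\in[h,2h)$. Then $G(\beta,h,F)\subset G(\beta,h',F)$ and $\psi_x(16\delta h)\le\psi_x(8\delta h')$.
\end{proof}

In the next two lemmas, $K(u)=(1-u^2)_+$ and $\nu$ is an infinite-dimensional centered Gaussian law with injective covariance $\Gamma$. We suppose that $\mathcal N(\beta)=\#\{j:\beta\lambda_j\ge1\}$ is regularly varying at infinity with index $\kappa\in[0,1)$. Under Assumption~\ref{A4}, $\kappa=a/(a+2)$.

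Write $x_j=\sqrt{\lambda_j}\,\xi_j$ for the coordinates of $x$ in the eigenbasis. We fix $x$ such that $\sum_{j\le J}\xi_j^2\sim J$ and $\sum_{j\le J}|\xi_j|^3=O(J)$, which holds almost everywhere. Constants may depend on $x$, and $h$ is small.

The law $Q=Q_{x,\beta}$ is Gaussian with covariance $\Gamma_\beta=\Gamma(1+\beta\Gamma)^{-1}$ and mean $x+\mu_Q$, where $\mu_Q=-(1+\beta\Gamma)^{-1}x$. Choose $\beta$ so that
\[
h^2=\E_Q\|Z-x\|^2=\operatorname{tr}\Gamma_\beta+\|\mu_Q\|^2 .
\]
This is possible because the right side decreases continuously to zero. Put $D=\mathcal N(\beta)$ and
\[
S=\tfrac\beta2(h^2-\|Z-x\|^2),\qquad
\ell_\theta=\ip\theta{Z-x-\mu_Q},\qquad
|\theta|_\beta=\|\Gamma_\beta^{1/2}\theta\|\le\beta^{-1/2}\|\theta\|.
\]
Then $dP/dQ=\omega(S)/\E_Q\omega(S)$, where $\omega(s)=s_+e^{-s}$. Norms $\|\cdot\|_q$ are taken under $P$.

\begin{lem}\label{L4}
Let $c_\kappa=\int_0^\infty t^\kappa(1+t)^{-2}dt$.
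\begin{itemize}
\item[(i)] $\beta h^2\sim(1+\kappa)c_\kappa D$ and $\|\mu_Q\|^2/h^2\to\kappa/(1+\kappa)$. If $\kappa>0$, then $\beta|\mu_Q|_\beta\asymp\sqrt D$.
\item[(ii)] Under $P$, the variable $S$ has density at most $C\omega$.
\item[(iii)] Uniformly in $\theta$, one has $\|\ell_\theta\|_q\le C_q|\theta|_\beta$ for $q<\infty$, $|\ip\theta{\mu-\mu_Q}|\le C|\theta|_\beta$, and $\|\Sigma^{1/2}\theta\|\asymp|\theta|_\beta$. In particular $\|\mu\|^2/h^2\to\kappa/(1+\kappa)$.
\item[(iv)] Under Assumption~\ref{A4}, $\psi_x(h)\sim\beta h^2/a\asymp D\asymp h^{-a}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $t_j=1/(\beta\lambda_j)$, so that $\#\{j:t_j\le t\}=\mathcal N(\beta t)$. Suppose $f(\infty)=0$ and $|f'(t)|\le C(1+t)^{-2}$. Then
\[
\frac1D\sum_j\xi_j^2f(t_j)=-\int_0^\infty f'(t)\,\frac1D\sum_{j\le\mathcal N(\beta t)}\xi_j^2\,dt\longrightarrow-\int_0^\infty f'(t)t^\kappa dt .
\]
Dominated convergence applies by Potter's bound $\mathcal N(\beta t)\le CD\max(1,t^{\kappa'})$, where $\kappa<\kappa'<1$. The same limit holds with $\xi_j^2$ replaced by $1$. Apply this to
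\[
\beta\operatorname{tr}\Gamma_\beta=\sum_j\frac1{1+t_j},\qquad
\beta\|\mu_Q\|^2=\sum_j\frac{\xi_j^2t_j}{(1+t_j)^2},\qquad
\beta^2|\mu_Q|_\beta^2=\sum_j\frac{\xi_j^2t_j}{(1+t_j)^3}.
\]
After division by $D$, the first two tend to $c_\kappa$ and $\kappa c_\kappa$. The third has a positive limit when $\kappa>0$.

(ii) and (iii). Under $Q$, $S$ is a sum of independent centered variables, one for each coordinate. Its variance is of order $D$, and the third absolute moments sum to at most $C\sum_j(1+|\xi_j|^3)(1+t_j)^{-3}=O(D)$. The Berry--Esseen error is thus $O(D^{-1/2})$. For a large constant $A$ this gives $Q(1\le S\le A)\ge cD^{-1/2}$, and hence $\E_Q\omega(S)\ge cD^{-1/2}$.

Conditioning $Q$ on $\ell_\theta$ lowers its covariance by an operator of rank one. At least $D-1$ eigenvalues therefore remain at least $1/(2\beta)$. The conditional characteristic function of $S$ has modulus at most $(1+u^2/4)^{-(D-1)/4}$ at $u$, so its conditional density is at most $CD^{-1/2}$. This proves (ii).

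It also gives $\E_Q[dP/dQ\mid\ell_\theta]\le C$. Thus the density of $\ell_\theta/|\theta|_\beta$ under $P$ is at most $C$ times the standard normal density. This bounds its moments from above and its variance from below. Since $\E\ell_\theta=\ip\theta{\mu-\mu_Q}$, we also get $\|\mu-\mu_Q\|\le C\beta^{-1/2}=o(h)$. Part (iii) follows.

(iv) By (i), $h^2$ is asymptotic to a constant times $\beta^{\kappa-1}$, so $D\asymp h^{-a}$. The derivative of $-\log\mathcal Z_x(\beta)$ is $h^2/2$, so $-\log\mathcal Z_x(\beta)\sim\beta h^2/(2\kappa)$. Finally,
\[
\nu(B(x,h))=\mathcal Z_x(\beta)\,e^{\beta h^2/2}\,\E_Q[e^{-S};S\ge0].
\]
The last factor lies between $cD^{-1/2}$ and $1$, and $(1-\kappa)/(2\kappa)=1/a$.
\end{proof}

\begin{lem}\label{L5}
Let Assumption~\ref{A4} hold. For all $\theta\in\mathcal H$ and all $C^1$ functions $g$ with $\|\nabla g\|\le1$ on $B(x,h)$,
\[
|\Cov(\ip\theta Z,g(Z))|\le C\|\Sigma\theta\|,\qquad
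|\Cov(\ip\theta Z,S)|\le CD^{-1/2}|\theta|_\beta .
\]
\end{lem}

\begin{proof}
\emph{Step 1: concentration.}
The Brascamp--Lieb inequality \cite{BL} states that $\Var g\le\E\ip{(\nabla^2V)^{-1}\nabla g}{\nabla g}$ under a density $e^{-V}$ on a convex open subset of $\mathbb R^J$, when $\nabla^2V$ is positive definite. The Hessian of $-\log(h^2-\|z-x\|^2)$ is at least $\beta/S$ times the identity. Apply the inequality with $z-x$ replaced by its first $J$ coordinates, and let $J\to\infty$. Dominated convergence gives $\Var g\le\beta^{-1}\E[S\|\nabla g\|^2]$.

Suppose $\E g=0$ and $\|\nabla g\|\le1$. Then $\E g^2\le C/\beta$. The inequality for $g^2$ gives $\E g^4\le C\beta^{-2}+C\beta^{-1}(\E g^4)^{1/2}$. Hence $\|g\|_4\le C\beta^{-1/2}$.

\emph{Step 2: integration by parts.}
Put $\bar Z=Z-\E Z$ and $T=\omega'(S)/\omega(S)=1/S-1$. By Lemma~\ref{L4}(ii), $\|T\|_{3/2}\le C$. For $v=\Gamma_\beta\theta$ and Lipschitz $f$, Gaussian integration by parts reads $\E_Q[\ell_\theta f]=\E_Q\partial_vf$. Take $f=g\,\omega(S)$, where $g$ is $C^1$ with bounded gradient on the ball. This gives
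\begin{equation}\label{stein}
\E[\ell_\theta g]=\E\partial_vg-\beta\ip v\mu\,\E[gT]-\beta\,\E[gT\ip v{\bar Z}].
\end{equation}
Let $\theta_0=\beta\mu$ and $v_0=\Gamma_\beta\theta_0$. Then $\|v_0\|\le h$, and $\beta\ip{v_0}\mu=|\theta_0|_\beta^2\asymp D$ by Lemma~\ref{L4}. Use \eqref{stein} at $\theta_0$, with H\"older's inequality for the exponents $4,3/2,12$. We obtain
\begin{equation}\label{gT}
|\E[gT]|\le CD^{-1/2}\|g\|_4+CD^{-1}|\E\partial_{v_0}g| .
\end{equation}

For $g=\ip\theta{\bar Z}S$ we have $\|g\|_4\le C|\theta|_\beta$ and
\[
|\E\partial_{v_0}g|=|\ip\theta{v_0}\E S-\beta\ip\theta{\Sigma v_0}|\le C\sqrt D\,|\theta|_\beta .
\]
Since $\E[gT]=-\Cov(\ip\theta Z,S)$, the second assertion follows.

For centered $g$ with $\|\nabla g\|\le1$, Step 1 and \eqref{gT} give $|\E[gT]|\le C/(\beta h)$. Each term on the right of \eqref{stein} is then at most $C\|v\|$ in absolute value. It remains to show that $\|v\|\le C\|\Sigma\theta\|$.

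\emph{Step 3: comparison of $v$ with $\Sigma\theta$.}
Taking centered linear $g$ in \eqref{stein} gives
\begin{equation}\label{rank}
\Sigma\theta=v-\ip v\mu y-Rv,\qquad y=\beta\E[T\bar Z],\quad R=\beta\E[T\,\bar Z\otimes\bar Z].
\end{equation}
Step 2 shows that $\|y\|\le C/h$. The operator $R$ is symmetric, and \eqref{gT} with $g=\beta\ip e{\bar Z}^2$ and $\|e\|=1$ shows that $\|R\|\le CD^{-1/2}$. Pairing \eqref{rank} at $\theta_0$ with $\mu$ yields
\[
\beta\ip{\Sigma\mu}\mu=\ip{v_0}\mu(1-\ip y\mu)+o(h^2).
\]
Both $\beta\ip{\Sigma\mu}\mu$ and $\ip{v_0}\mu$ are of order $h^2$, so $1-\ip y\mu\ge c$. The map $v\mapsto v-\ip v\mu y$ thus has the uniformly bounded inverse $u\mapsto u+\ip u\mu y/(1-\ip y\mu)$. As $\|R\|\to0$, \eqref{rank} gives $\|v\|\le C\|\Sigma\theta\|$.
\end{proof}

\begin{lem}\label{L6}
Let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(i)] If $f$ is nonrandom, Hilbert-valued and bounded by a constant on $B(x,h)$, then $\|\hE f-\E f(Z)\|=O_{\mathbb P}(n^{-\eta/2})$.
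\item[(ii)] If $m$ and $U$ are bounded by a constant and the weights \eqref{fit} depend only on the covariates, then for $j=1,2$,
\[
\hE\big[w\{Y^j-\E(Y^j\mid X)\}\big]=(1+\widehat L)\,O_{\mathbb P}(n^{-\eta(1-1/p)}).
\]
\end{itemize}
\end{lem}

\begin{proof}
Chebyshev's inequality gives $N/(n\E K_1)\to1$ in probability. Also $\E\|\sum_tK_t\{f(X_t)-\E f(Z)\}\|^2\le Cn\E K_1$. This proves (i). Independent centered variables satisfy $\E|\sum_tV_t|^p\le2\sum_t\E|V_t|^p$ \cite{vBE}. Given the covariates, the $p$th absolute moment in (ii) is therefore at most $CN^{1-p}\hE|w|^p\le CN^{1-p}(1+\widehat L)^p$.
\end{proof}

\section*{Appendix B: Proof of main results}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

\subsection*{Proof of Theorem~\ref{T1}}
Put $\Lambda^2=1+L^2$. We show that $c(a,L)=\delta=2^{-k}$ works when $k$ is large in terms of $a$ and $L$. Fix $x$ as in Lemma~\ref{L3}, write $\psi=\psi_x$, and define
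\[
H(\beta)=\inf_{r>0}\{\psi(r)+\beta r^2/2\}.
\]
Then
\[
\mathcal Z_x(\beta)=\int_0^\infty e^{-s-\psi(\sqrt{2s/\beta})}ds\le\int_0^\infty\min(e^{-s},e^{-H(\beta)})\,ds=(1+H(\beta))e^{-H(\beta)}.
\]
Suppose $\Delta_L(x,h)\le\delta h$, with minimizer $w$, and set $\zeta_x=wP$. Then $1\le\Lambda_x\le\Lambda$, and $\KL(\pi_x\|P)\le\log\Lambda^2$ by Jensen's inequality. For $0<\vartheta<1$, the normalizing constant of $P$ is at least $K(\vartheta)e^{-\psi(\vartheta h)}$. Bounding $dP/dQ_{x,\beta}$ on the ball gives
\begin{equation}\label{KL}
\KL(\pi_x\|Q_{x,\beta})\le\psi(\vartheta h)+\frac{\beta h^2}2-H(\beta)+\log\frac{\Lambda^2(1+H(\beta))}{K(\vartheta)} .
\end{equation}

\emph{Part (i).}
Suppose $\Delta_L(x,h)\le\delta h$ for all small $h$. For a large integer $\beta$, choose $r\ge\beta^{-1/2}$ with $\psi(r)+\beta r^2/2\le H(\beta)+1$. This is possible because raising a radius to $\beta^{-1/2}$ adds at most $1/2$ to the left side. Since $x$ is in the support, $H(\beta)=o(\beta)$ and $r\to0$. Put
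\[
\vartheta=(1+\delta^2)^{-1/2},\qquad h=r/\vartheta,\qquad H_*(\beta)=H(\beta)+\log\beta,\qquad F=\lceil20H_*(\beta)\rceil .
\]
For large $\beta$ we have $\psi(h)\le F$, $4\beta h^2\le F$ and $e^{-F}\le h\le1/2$. The right side of \eqref{KL} is at most $\delta^2H(\beta)+o(F)\le\delta^2F$. Thus $x\in G(\beta,h,F)$, and Lemma~\ref{L3} gives
\[
H(4^k\beta)\le\psi(16\delta h)+128\beta h^2\le(M+32)F .
\]
Hence $H_*(4^k\beta)\le21(M+33)H_*(\beta)$ for all large integers $\beta$. By iteration and monotonicity,
\[
H(\beta)=O(\beta^\alpha),\qquad \alpha=\frac{\log\{21(M+33)\}}{k\log4}.
\]
As $M$ is linear in $k$, we may choose $k$ so that $\alpha<1$ and $2\alpha/(1-\alpha)<a$. For every large $\beta$ there is then $r\le C\beta^{(\alpha-1)/2}$ with $\psi(r)\le C\beta^\alpha$. It follows that $\psi(h)=O(h^{-2\alpha/(1-\alpha)})=o(h^{-a})$, contrary to the hypothesis.

\emph{Part (ii).}
Suppose $\Delta_L(x,h)\le\delta h$ along a sequence $h\to0$. Take $\beta=\lceil a\psi(h)/h^2\rceil$ and $F=\lceil(4a+2)\psi(h)\rceil$. Since $\psi$ is monotone, the convergence in the hypothesis is locally uniform in $u$, and
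\[
\frac{H(\beta)}{\psi(h)}\longrightarrow\min_{u>0}\Big(u^{-a}+\frac{au^2}2\Big)=1+\frac a2 .
\]
The right side of \eqref{KL} is $(\vartheta^{-a}-1+o(1))\psi(h)$. This is at most $\delta^2F$ if $\vartheta$ is fixed close enough to one. Eventually $\psi(h)\ge h^{-a/2}$, so the other conditions of Lemma~\ref{L3} hold too. The lemma gives $\psi(16\delta h)\le MF$, and in the limit
\[
2^{a(k-4)}\le(4a+2)(C_0\Lambda^2k+5).
\]
This is false for large $k$. \qed

\subsection*{Proof of Corollary~\ref{C1}}
Let $e_n$ attain the maximum in Lemma~\ref{L1}, and put $V_t=\ip{e_n}{X_t-x}$. When $\widehat L\le L$, the Cauchy--Schwarz inequality and Lemma~\ref{L6}(i), applied to $V/h$ and its square, give
\[
\hE[wV]\ge\hE V-L\,\widehat{\sd}\,V=\Delta_L(x,h)+o_{\mathbb P}(h).
\]
Theorem~\ref{T1}(ii) now gives (i). Assumption~\ref{A3} forces $\psi_x(h)\le\log n$, so eventually $h\ge(\log n)^{-2/a}$. In (ii), Lemma~\ref{L6}(ii) and $|\sin V-V|\le h^3$ then yield $\hE[wY^2]=2-\hE[wV]+o_{\mathbb P}(h)$. Since $U(x)=2$, the claim follows. \qed

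\subsection*{Proof of Theorem~\ref{T2}}
The function $y\mapsto\log^+g(e^{-y/2}/3)$ is $o(y)$. For large $y$ it is therefore bounded by a concave, strictly increasing, unbounded function $A(y)=o(y)$. The slope of $A$ tends to zero, so $e^{A(\log\beta)}$ is slowly varying. Choose eigenvalues with $\mathcal N(\beta)=\lfloor2e^{A(\log\beta)}\rfloor$ for large $\beta$. They are summable, and Lemma~\ref{L4}(iii) with $\kappa=0$ gives $\Delta_0=\|\mu\|=o(h)$.

A coordinate with $\lambda_j\ge9h^2$ falls within $h$ of $x_j$ with probability at most $2/(3\sqrt{2\pi})<e^{-1}$. By independence, $\psi_x(h)\ge\mathcal N(1/(9h^2))\ge g(h)$. \qed

\subsection*{Proof of Theorem~\ref{T3}}
(i) Clearly $\Delta_L\le\|\mu\|\le h$. Let $\Pi_J$ project on the first $J$ eigenvectors of $\Gamma$. Then
\[
\|\Gamma_\beta^{-1/2}\Pi_J\mu_Q\|^2=\sum_{j\le J}\frac{\xi_j^2}{1+\beta\lambda_j}\le CJ,\qquad
\|\mu_Q-\Pi_J\mu_Q\|^2\le\sum_{j>J}\lambda_j\xi_j^2\le CJ^{-2/a}.
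\]
With Lemma~\ref{L4}(iii), this gives $\ip e\mu\le C\sqrt J\|\Sigma^{1/2}e\|+CJ^{-1/a}$ for $\|e\|\le1$. Take $J=\lfloor L^2/C^2\rfloor$ in Lemma~\ref{L1}. We get $\Delta_L\le C'L^{-2/a}$ for $L\ge C$, which proves the upper bound.

For the lower bound, let $J\ge D$, and let $e$ be the normalized projection of $\mu_Q$ on the coordinates $J<j\le2J$. There $\beta\lambda_j<1$, so $\ip e{\mu_Q}\ge cJ^{-1/a}$. Also $|e|_\beta\le\sqrt{\lambda_J}\le CJ^{-1/2-1/a}$. Lemmas~\ref{L1} and~\ref{L4}(iii) give
\[
\Delta_L\ge J^{-1/a}\{c-C(L+1)J^{-1/2}\}.
\]
Take $J=\max(D,\lceil C'(L+1)^2\rceil)$ with $C'$ large, and recall that $D\asymp h^{-a}$.

(ii) At leverage $L$, the vector $\E[w_\rho(Z)(Z-x)]$ differs from $\mu$ by at most $L\|\Sigma\|^{1/2}\le CLhD^{-1/2}=o(h)$. Apply Lemma~\ref{L4}(iii), noting that $\kappa/(1+\kappa)=a/(2a+2)$.

(iii) On the ball, $\rho=h-S/(\beta h)+O(hS^2D^{-2})$. Lemma~\ref{L4}(ii) gives $\sd S\asymp1$, hence $\sd\rho\asymp h/D$. By Lemma~\ref{L5}, $|\Cov(\rho,\ip eZ)|\le ChD^{-3/2}|e|_\beta$. Multiplying by $\E\rho/\Var\rho=O(D^2/h)$ gives
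\[
|\Cov(w_\rho,\ip eZ)|\le C\sqrt D\,\|\Sigma^{1/2}e\|\qquad\text{for all }e .
\]
By Lemma~\ref{L1} and part (i), $\Bias(\rho)\ge\Delta_{C\sqrt D}\ge ch$.

Finally let $\theta=\theta_h$ not depend on $x$. By Lemma~\ref{L4}(i), $\beta\sim\beta_0(h)$ almost everywhere, for a nonrandom $\beta_0$. Put $f(s)=\ip\theta{(1+s\Gamma)^{-1}x}$. By Lemma~\ref{L4}(iii), the leverage is at most $C+C|f(\beta)|/|\theta|_{\beta_0}$. For $x\sim\nu$ and $s\in[\beta_0/2,2\beta_0]$, both $f(s)$ and $sf'(s)$ have second moment at most
\[
\sum_j\frac{\theta_j^2\lambda_j}{(1+s\lambda_j)^2}\le2|\theta|_{\beta_0}^2 .
\]
Integrating $f'$ shows that the supremum of $|f|$ on this interval has mean at most $C|\theta|_{\beta_0}$. The leverage is thus bounded in probability, and the argument for (ii) applies. \qed

\subsection*{Proof of Theorem~\ref{T4}}
By Lemma~\ref{L4}(iv), Assumption~\ref{A3} implies $h\ge c(\log n)^{-1/a}$. Every positive power of $s_n$ is therefore $o(h^2)$. Conversely $\E K_1\ge\frac34e^{-\psi_x(h/2)}$, so the assumption holds for $h=C(\log n)^{-1/a}$ with $C$ large. By Lemma~\ref{L6}(i), both $\|\widehat\mu-\mu\|$ and $\|\widehat\Sigma-\Sigma\|$ are $O_{\mathbb P}(n^{-\eta/2})$. All bounds below are uniform over $\mathcal M_b$.

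\emph{Step 1: the linear term.}
We have $\hE[w(X-x)]=\widehat\mu-\widehat\Pi\widehat\mu$. If this vector is nonzero, let $e$ be its direction. Then $\ip e{\widehat\Sigma e}\le s_n$, so $\|\Sigma^{1/2}e\|^2\le2s_n$ with probability tending to one. Lemma~\ref{L1} and Theorem~\ref{T3}(i), with $L=s_n^{-1/4}$, give
\[
\|\hE[w(X-x)]\|=\ip e{\widehat\mu}\le\Delta_L+L\sqrt{2s_n}+\|\widehat\mu-\mu\|=o_{\mathbb P}(h^2).
\]

\emph{Step 2: the remainder and the noise.}
Let $f$ be $m$ or $m^2+U$, and put $g(z)=f(z)-f(x)-\ip{\nabla f(x)}{z-x}$. On the ball, $|g|\le Ch^b$ and $\|\nabla g\|\le Ch^{b-1}$. Since $\|\widehat\theta\|\le h/s_n$, Lemma~\ref{L6}(i) gives
\[
\hE[wg]=\hE g-\ip{\widehat\theta}{\widehat{\Cov}(X,g)}=O(h^b)-\ip{\widehat\theta}{\Cov(Z,g(Z))}+o_{\mathbb P}(h^2).
\]
Lemma~\ref{L5} holds for all $\theta$ at once, so it bounds the middle term by $Ch^{b-1}\|\Sigma\widehat\theta\|$. Moreover
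\[
\|\Sigma\widehat\theta\|\le\|\widehat\Pi\widehat\mu\|+\|\widehat\Sigma-\Sigma\|\,h/s_n=O_{\mathbb P}(h).
\]
Thus $\hE[wf]=f(x)+O_{\mathbb P}(h^b)$. As $\widehat L^2=\ip{\widehat\theta}{\widehat\mu}\le h^2/s_n$, the noise terms in Lemma~\ref{L6}(ii) are $o_{\mathbb P}(h^2)$. This proves the bounds for $m_n$ and $U_n$.

\emph{Step 3: the tail.}
With probability tending to one, $N_0\ge n^\eta/2$. Given $N_0$, the responses in the ball are i.i.d. Put $\bar\sigma=\E[\sigma(X)^{1/\gamma}\mid X\in B(x,h)]^\gamma$. Since $m$ and $\sigma$ are bounded and $\sigma\ge1$, their survival function is $c_\varepsilon(y/\bar\sigma)^{-1/\gamma}\{1+O(y^{-\min(\delta_0,1)})\}$. The logarithm of their upper $u$-quantile is therefore
\[
\log\bar\sigma+\gamma\log(c_\varepsilon/u)+O(u^c).
\]
By the quantile transform, the top $k_n+1$ log order statistics differ by $O_{\mathbb P}(n^{-c})$ from those of an exact Pareto sample. For such a sample, the Hill estimator and the log threshold have errors $O_{\mathbb P}(k_n^{-1/2})$. Extrapolation multiplies the error of $\widehat\gamma$ by $O(\log n)$. Hence
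\[
\widehat\gamma=\gamma+O_{\mathbb P}(n^{-c}),\qquad \widehat s\,\widehat q=\bar\sigma q_{\tau_n}\{1+O_{\mathbb P}(n^{-c})\}.
\]
The moment condition gives $\widehat s^{\,2}=\Var(Y\mid X\in B(x,h))+O_{\mathbb P}(n^{-c})$. On the ball, $m$ and $\sigma$ vary by $O(h)$. So the variance of $m$ there is $O(h^2)$, and the power means of $\sigma$ of orders $2$ and $1/\gamma$ agree up to $O(h^2)$. It follows that $\widehat s=\bar\sigma+O_{\mathbb P}(h^2)$ and $\widehat q/q_{\tau_n}=1+O_{\mathbb P}(h^2)$.

Assumption~\ref{A1} also gives $q_{\tau_n}\to\infty$ and
\[
\frac1{1-\tau_n}\int_{\tau_n}^1q_u\,du=\frac{q_{\tau_n}}{1-\gamma}\{1+O(n^{-c})\}.
\]
Together with Step 2, this proves (i).

\emph{Step 4: the lower bound.}
We use the standard two-point argument. Take $r=c(\log n)^{-1/a}$ with $c$ so small that $\psi_x(r)\ge2\log n$ for large $n$. With probability at least $1-1/n$, no covariate lies in $B(x,r)$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and put
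\[
g(z)=c'r^b\chi(\|z-x\|^2/r^2).
\]
Its gradient is bounded by $Cc'r^{b-1}$ and has Lipschitz constant $Cc'r^{b-2}$. For small $c'$, the pairs $(0,2)$, $(g,2)$ and $(0,2+g)$ thus belong to $\mathcal M_b$. The laws of the three samples are within total variation $1/n$ of one another. The second pair changes $m(x)$ by $c'r^b$. The third changes $U(x)$, VaR and ES by a relative amount of order $r^b$. Any estimator therefore errs by a fixed multiple of $r^b$, with probability at least $(1-1/n)/2$, under one of the two relevant pairs. \qed

\begin{thebibliography}{99}
\bibitem{vBE} B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem{BG} A. Ba\'illo and A. Gran\'e (2009). Local linear regression for functional predictor and scalar response. \emph{J. Multivariate Anal.} 100, 102--111.
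\bibitem{BFV} J. Barrientos-Marin, F. Ferraty and P. Vieu (2010). Locally modelled regression and functional data. \emph{J. Nonparametr. Stat.} 22, 617--632.
\bibitem{BEM} A. Berlinet, A. Elamine and A. Mas (2011). Local linear regression for functional data. \emph{Ann. Inst. Statist. Math.} 63, 1047--1075.
\bibitem{BL} H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem{CB} M. Chaouch and A. A. Bouchentouf (2026). Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.
\bibitem{DMZ} A. Dembo, E. Mayer-Wolf and O. Zeitouni (1995). Exact behavior of Gaussian seminorms. \emph{Statist. Probab. Lett.} 23, 275--280.
\bibitem{Dereich} S. Dereich (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. \emph{J. Theoret. Probab.} 16, 427--449.
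\bibitem{FMV} F. Ferraty, A. Mas and P. Vieu (2007). Nonparametric regression on functional data: inference and practical aspects. \emph{Aust. N. Z. J. Stat.} 49, 267--286.
\bibitem{FN} F. Ferraty and S. Nagy (2022). Scalar-on-function local linear regression and beyond. \emph{Biometrika} 109, 439--455.
\bibitem{HTF} T. Hastie, R. Tibshirani and J. Friedman (2009). \emph{The Elements of Statistical Learning}, 2nd ed. Springer.
\bibitem{LeCam} L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\bibitem{Mas} A. Mas (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6, 1745--1778.
\bibitem{MT} D. H. Matsuoka and H. da Silva Torrent (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.
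\bibitem{MP} P. Mattila and D. Preiss (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. \emph{J. London Math. Soc.} 52, 482--496.
\bibitem{Meister} A. Meister (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22, 1729--1744.
\bibitem{Pisier} G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5, \'Ecole Polytechnique.
\bibitem{RW} D. Ruppert and M. P. Wand (1994). Multivariate locally weighted least squares regression. \emph{Ann. Statist.} 22, 1346--1370.
\end{thebibliography}

\end{document}
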